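# The Optimality of Regularized Retraining under Unknown Performative Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close a learner can get to the performative optimum when it knows only that the data distribution is $\varepsilon$-Lipschitz in the deployed model, in Wasserstein-2 distance. For every loss in a broad convex class, we give a formula for the best guarantee. Retraining with an explicit regularizer reaches this guarantee, to any fixed accuracy, in a dimension-free number of deployments. On the $n$-task version of the same loss, every better guarantee requires $e^{\Omega(n)}$ deployments, whatever the algorithm. The optimal approximation ratio is $1/(1-\varepsilon^2)$ for the squared loss with $\varepsilon<1$, and $1+\varepsilon^2/\gamma^2$ for a $\gamma$-regularized support vector machine with $\varepsilon\le\gamma/2$.

## 1 Introduction

People react to the models that are used on them, so a model should be judged on the data it brings about. Perdomo et al. (2020) formalize this through the *performative risk*

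$$\mathrm{PR}(\theta)=F(\theta,\mathcal D(\theta)),\qquad F(\theta,P)=\mathbb E_{z\sim P}\,\ell(z;\theta),$$

where $\mathcal D(\theta)$ is the distribution induced by deploying $\theta$. We write $\mathrm{OPT}=\min_\theta\mathrm{PR}(\theta)$. The usual response to such shifts is to **retrain**, that is, to run *Repeated Risk Minimization* (R-RM):

$$\theta_{t+1}\in\arg\min_\theta F(\theta,\mathcal D(\theta_t)).$$

Its fixed points $\theta_{\rm PS}$ are called *performatively stable*.

Kabra and Patel (2024) show that a scalar variance shift already makes $\theta_{\rm PS}$ suboptimal. They repair this example with a ridge penalty whose weight depends on the unknown parameters of the shift. They ask whether regularization can repair retraining in general, whether it can do so without these parameters, and what happens for classification.

We answer these questions in the worst case over all shifts of a given sensitivity. Regularization cannot always recover the optimum, but it recovers everything that any algorithm can recover with subexponentially many deployments. This holds separately for each loss, and no constant factor is lost.

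**Losses.** Let $\Theta\subset\mathbb R^k$ be compact and convex, with diameter $B>0$. Fix $\varepsilon>0$ and put

$$q(\theta,z)=\varepsilon^2|\theta|^2-|z|^2 .$$

The loss $\ell:\mathbb R^m\times\Theta\to[0,\infty)$ is normalized so that $\inf\ell=0$. We assume throughout:

- **(A1)** $\ell(0;\theta)\le L$ and $|\ell(z;\theta)-\ell(z';\theta')|\le L(1+|z|+|z'|)(|z-z'|+|\theta-\theta'|)$.
- **(A2)** For some $\alpha\ge0$, the function $\ell-\alpha q$ is jointly convex in $(\theta,z)$.

Jointly convex losses, such as the squared, Huber and quantile losses, satisfy (A2) for every $\varepsilon$. Taking $\alpha=\gamma/(4\varepsilon^2)$ covers two more families. The first consists of $C^2$ losses that are convex in $z$ and have $\nabla^2_{\theta\theta}\ell\succeq\gamma I$ and $\|\nabla^2_{\theta z}\ell\|\le\gamma/(2\varepsilon)$. The second consists of the logistic and hinge losses with ridge term $\frac\gamma2|\theta|^2$, when $\varepsilon\le\gamma/2$. Assumption (A2) does not make $\mathrm{PR}$ convex.

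**Dimension.** To let the dimension grow while the loss stays fixed, we consider $n$ tasks, such as $n$ products or regions. A model is $\theta\in\Theta^n$, a sample is $z\in(\mathbb R^m)^n$, and the loss is $\frac1n\sum_i\ell(z_i;\theta_i)$. On both spaces we use the norm $\|x\|^2=\frac1n\sum_i|x_i|^2$. The case $n=1$ is the ordinary setting.

**Definition 1.1 (Sensitive shifts).** A map $\mathcal D$ from $\Theta^n$ to distributions with finite second moment is *$\varepsilon$-sensitive* if
$$W_2(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\|\theta-\theta'\|\quad\text{for all }\theta,\theta'.$$

The shift may be nonlinear, and the data of each task may react to the models of all tasks.

## 2 One Regularizer Handles Every Sensitive Shift

We seek guarantees of the form $\mathrm{PR}(\theta)\le\rho\,\mathrm{OPT}+\Delta$ with $\rho\ge1$. They include bounds on excess risk ($\rho=1$) and approximation ratios ($\Delta=0$). Fix $\rho$ and $\lambda>0$. For a single task, define

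$$\ell_\lambda(z;u)=\min_{y\in\mathbb R^m}\{\rho\,\ell(y;u)+\lambda|y-z|^2\},$$

$$R_\lambda(\theta,P)=\max_{u\in\Theta}\big\{\lambda\varepsilon^2|\theta-u|^2-\mathbb E_{z\sim P}\,\ell_\lambda(z;u)\big\},\qquad G_\lambda=F+R_\lambda. \tag{1}$$

For $n$ tasks, $R_\lambda$ and $G_\lambda$ are the averages of these expressions over tasks, each evaluated at its own marginal of $P$.

The regularizer $R_\lambda$ is strongly convex in $\theta$. It depends on the shift only through $\varepsilon$ and the observed data. It penalizes distance from any competitor $u$ that would do well if the data moved in its favor. The regularized risk also certifies the quality of a model: for every $\varepsilon$-sensitive shift,

$$\mathrm{PR}(\theta)\le\rho\,\mathrm{OPT}+G_\lambda(\theta,\mathcal D(\theta)). \tag{2}$$

**Definition 2.1 (Retraining threshold).** With $P$ ranging over distributions on $\mathbb R^m$ with finite second moment, let

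$$h(\lambda)=\sup_P\min_{\theta\in\Theta}G_\lambda(\theta,P),\qquad \Delta(\rho)=\inf_{\lambda>0}h(\lambda).$$

The threshold involves one task and no distribution map. It is nonincreasing in $\rho$, and taking $P$ to be a point mass shows that it lies in $[0,\infty]$.

By (2), every fixed point of retraining with the regularizer $R_\lambda$ has risk at most $\rho\,\mathrm{OPT}+h(\lambda)$. To reach this guarantee, we also slow the updates down. Start from any $\phi_0=\theta_1$. In round $t$, deploy $\theta_t$, let $\widehat P_t$ be the empirical distribution of $N$ fresh samples, and set

$$\phi_t=\operatorname*{arg\,min}_{\phi\in\Theta^n:\ \|\phi-\phi_{t-1}\|\le 2B/(t+1)}G_\lambda(\phi,\widehat P_t),\qquad \theta_{t+1}=\frac{2\theta_1+t\phi_t}{t+2}. \tag{3}$$

The shrinking radius plays the role of the growing proximal penalty of Kabra and Patel.

**Theorem 2.2 (Regularized retraining).** Let $\mathcal D$ be $\varepsilon$-sensitive, with $\frac1n\sum_i\mathbb E_{\mathcal D(\theta)}|z_i|^4\le M^4$ for all $\theta$. Then (3) satisfies

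$$\mathbb E\,\mathrm{PR}(\theta_T)\le\rho\,\mathrm{OPT}+h(\lambda)+\frac{4B\big(L(1+2M)+2\lambda\varepsilon^2B\big)}{T+2}+CT\sqrt{\frac kN},$$

where $C$ depends only on $L,B,M,\rho,\lambda$. If $\widehat P_t=\mathcal D(\theta_t)$, the last term is absent, and a bound $M^2$ on the average second moment suffices.

Thus every $\Delta'>\Delta(\rho)$ is attained with numbers of deployments and samples that do not depend on $n$. The loss may be nonsmooth, and R-RM need not be a contraction.

## 3 Beating Regularized Retraining Takes Exponentially Many Deployments

Procedure (3) never explores and never estimates how the data respond to the model. One might expect an algorithm that does either to achieve more. Our main theorem rules this out.

An *algorithm* here is any randomized, adaptive procedure with unlimited computation. After deploying $\theta$, it receives the entire distribution $\mathcal D(\theta)$. Its output counts as a deployment.

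**Theorem 3.1 (Matching lower bound, every loss).** Let $\rho\ge1$ and $0\le\Delta'<\Delta(\rho)$. There is $c>0$ such that the following holds for all large $n$. For every algorithm making at most $e^{cn}$ deployments, there is an $\varepsilon$-sensitive shift on $\Theta^n$ for which, with probability at least $1-e^{-cn}$, every deployed model satisfies

$$\mathrm{PR}(\theta)>\rho\,\mathrm{OPT}+\Delta'.$$

Under this shift, every $|z_i|$ is bounded by a constant independent of $n$.

The two theorems give a dichotomy. Consider exact feedback and shifts that obey a sufficiently large fixed moment bound. The number of deployments needed to guarantee $\rho\,\mathrm{OPT}+\Delta'$ is

$$O(1)\ \text{ if }\Delta'>\Delta(\rho),\qquad e^{\Theta(n)}\ \text{ if }0<\Delta'<\Delta(\rho).$$

The exponential upper bound comes from deploying a net of $\Theta^n$, since $\mathrm{PR}$ is Lipschitz. In particular, a polynomial budget buys no better worst-case guarantee than a constant one.

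The proof starts from a distribution that is nearly worst for the regularizer. Its first-order conditions supply a random competitor and an affine shift under which every model is poor. On average, the affine shift and the competitor are compatible with the sensitivity bound. We draw the competitor independently for each task. The actual shift then needs to differ from the affine one only on a set that the algorithm is exponentially unlikely to hit.

## 4 The Threshold Has a Closed Form for Standard Losses

Call $\rho^*=\inf\{\rho\ge1:\Delta(\rho)=0\}$ the *optimal ratio*. Every larger ratio is attained with arbitrarily small additive error. Every smaller one requires exponentially many deployments.

**Theorem 4.1 (Quadratic losses).** Let $\ell$ be a positive semidefinite quadratic form in $(\theta,z)$, and let $0$ be an interior point of $\Theta$. Put

$$a=\max_{|z|=1}\ell(z;0),\qquad \alpha^*=\max\{\alpha\ge0:\ell-\alpha q\succeq0\},$$

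and assume $a>0$. Then $\rho^*=1+a/\alpha^*$. In particular, for $\ell=\frac12(\theta-z)^\top A(\theta-z)$ with $A\succ0$,

$$\rho^*=1+\operatorname{cond}(A)\frac{\varepsilon^2}{1-\varepsilon^2}\ \text{ if }\varepsilon<1,\qquad \rho^*=\infty\ \text{ otherwise}.$$

If $A=I$ and $\varepsilon<1$, every stable point satisfies $\mathrm{PR}(\theta_{\rm PS})\le\mathrm{OPT}/(1-\varepsilon^2)$.

This identifies the example of Kabra and Patel as extremal. For the scalar shift $z=(\sigma_0+\sigma\theta)z_0+\mu_0+\mu\theta$, they compute the ratio $1+\sigma^2/(1-\mu)^2$. With $\mu=\varepsilon^2$ and $\sigma^2=\varepsilon^2(1-\varepsilon^2)$, that shift is $\varepsilon$-sensitive and the ratio is $1/(1-\varepsilon^2)$. No $\varepsilon$-sensitive shift in any dimension is worse for retraining, and in high dimension no subexponential algorithm can guarantee less.

For other losses, regularization gives an unbounded improvement. Take $\ell=(\theta-z)^2+z^2$, which charges for both the prediction error and the outcome, with $\Theta=[-1,1]$ and $\varepsilon=1$. Under the shift $z=(1-t)\theta+t$ with $0<t\le1$, R-RM converges to $\theta=1$. This model has risk $1$, while $\mathrm{OPT}\le2t^2$. So R-RM has no finite ratio, whereas Theorem 4.1 gives $\rho^*=2+\sqrt5$.

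Our last result concerns a single high-dimensional classifier. Here $z$ is the feature vector multiplied by its label.

**Theorem 4.2 (Support vector machines).** Let $n=1$, $m=k$, and $\ell(z;\theta)=(1-\langle\theta,z\rangle)_++\frac\gamma2|\theta|^2$. Let $\Theta$ be a centered ball of fixed radius at least $\gamma^{-1/2}$. Suppose $\varepsilon\le\gamma/2$, and put $\rho=1+\varepsilon^2/\gamma^2$.

1. We have $h(\lambda)=0$ at $\lambda=\gamma/(2\varepsilon^2)$. With exact feedback and a fixed second-moment bound, (3) therefore attains $\rho\,\mathrm{OPT}+O(1/T)$ uniformly in $k$. Every stable point has risk at most $\rho\,\mathrm{OPT}$.
2. For $1\le\rho'<\rho$, there is $c>0$ such that the following holds for all large $k$. For every algorithm making at most $e^{ck}$ deployments, there is an $\varepsilon$-sensitive shift on which, with probability at least $1-e^{-ck}$, all deployed models have risk at least $\rho'\,\mathrm{OPT}+c$.

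## 5 Related Work

**Performative Prediction.** Perdomo et al. (2020) bound the distance between stable and optimal points for strongly convex, Lipschitz losses. Miller et al. (2021) show that a stable point can maximize the risk, and they find optima under structural assumptions such as location-scale shifts. Jagadeesan et al. (2022) find optima of general sensitive shifts, at a cost exponential in a zooming dimension. Inequality (2) is a Lagrangian, Wasserstein-2 relative of their performative confidence bounds. Anagnostides et al. (2026) and Farina and Perdomo (2026) prove query lower bounds for finding *stable* points and mixtures. To our knowledge, the best approximation to the *optimum* that is attainable with few deployments has not been characterized before.

**Regularized Retraining.** Cyffers et al. (2026) optimize the ridge penalty in a linear model of performativity, and Hardt (2026) uses it to control strong feedback. Jia et al. (2024) and Wang et al. (2026) study Wasserstein-robust retraining. Our $\ell_\lambda$ is the optimistic counterpart of the robust surrogate of Sinha et al. (2018). Rodemann et al. (2026) use optimistic functionals to prove generalization bounds. The averaging in (3) is the iteration of Halpern (1967), with the weights of Sabach and Shtern (2017). Anagnostides et al. apply Halpern's iteration when R-RM is nonexpansive.

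**Optimal Approximation.** The closest result in spirit is due to Paccagnan and Gairing (2024), who show that taxes in congestion games match the best polynomial-time approximation. Turning the worst case of a relaxation into a hard instance follows Raghavendra (2008) and Vondrák (2013). The squared-loss ratio parallels the bound of Tsitsiklis and Van Roy (1999) for projected fixed points.

## 6 Conclusion

Under sensitivity alone, properly regularized retraining has the best worst-case guarantee available with subexponentially many deployments. Any improvement must use further knowledge of the shift. Several questions remain open.

- What is the threshold without (A2), or under Wasserstein-1 sensitivity? Theorem 3.1 applies to that larger class of shifts, but Theorem 2.2 uses Hilbert space geometry.
- We count deployments and samples. Evaluating $R_\lambda$ takes a $k$-dimensional maximization per task, which is concave when $\lambda=\rho\alpha$ but need not be otherwise. When is the threshold attainable in time polynomial in $k$?
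- What is the analogue of Theorem 4.2 for a single logistic regression?

## Appendix A: Notation and Basic Estimates

We identify a square-integrable random vector $Z$ with its law inside $F$, $R_\lambda$ and $G_\lambda$, and write $\|Z\|$ for its $L^2$ norm. For pairs $p=(\theta,Z)$ and $p'=(\theta',Z')$, put

$$[p,p']=\varepsilon^2\langle\theta,\theta'\rangle-\langle Z,Z'\rangle,\qquad q(p)=[p,p].$$

We use three classical results.

- **Sion (1958).** For a continuous convex-concave function on a product of convex sets, one of them compact, the infimum and supremum commute.
- **Kirszbraun (1934).** An $\varepsilon$-Lipschitz map from a subset of one Euclidean space to another Euclidean space has an $\varepsilon$-Lipschitz extension to the whole space.
- **Danskin (1967).** Suppose $f(x,\lambda)$ and $\partial_\lambda f$ are continuous and $x$ ranges over a compact metric space. The right and left derivatives of $\max_xf(x,\lambda)$ are, respectively, the largest and smallest values of $\partial_\lambda f$ over the maximizers.

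For one task, let $g_\lambda(P)=\min_\theta G_\lambda(\theta,P)$ and $S(P)=\mathbb E_P(1+|z|)^2$.

**Lemma A.1.**

(a) $\ell_\lambda$ satisfies (A1) with a constant depending only on $L,\rho,\lambda$. Hence $g_\lambda$ is $W_2$-continuous.

(b) For $\lambda<\lambda'$,
$$-(\lambda'/\lambda-1)\rho LS(P)\le g_{\lambda'}(P)-g_\lambda(P)\le(\lambda'-\lambda)\varepsilon^2B^2.$$

(c) With $t=\sqrt{\rho L/\lambda}$ and $\delta_0$ the point mass at zero,
$$g_\lambda(P)\le\lambda\varepsilon^2B^2+Lt(2+t)S(P),\qquad g_\lambda(\delta_0)\ge\lambda\varepsilon^2B^2/4-\rho L.$$

(d) For every $n$, the function $G_\lambda-(\lambda+\alpha)q$ is convex in $p=(\theta,Z)$.

*Proof.* By (A1), $0\le\ell_\lambda\le\rho\ell\le\rho L(1+|z|)^2$. So any minimizer $y$ defining $\ell_\lambda(z;u)$ satisfies

$$|y-z|\le t(1+|z|). \tag{4}$$

(a) Using the same $y$ at $(z',u')$ gives
$$\ell_\lambda(z';u')-\ell_\lambda(z;u)\le\rho L(1+2|y|)|u-u'|+\lambda|z-z'|\big(2|y-z|+|z-z'|\big).$$
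Now apply (4). Continuity of $g_\lambda$ follows by coupling and Cauchy–Schwarz.

(b) Use $\ell_\lambda\le\ell_{\lambda'}\le(\lambda'/\lambda)\ell_\lambda$ and $|\theta-u|\le B$.

(c) By (4) and (A1), $\ell_\lambda(z;u)\ge\ell(y;u)\ge\ell(z;u)-Lt(2+t)(1+|z|)^2$. Taking $\theta$ to minimize $F(\cdot,P)$ gives the first bound. The second holds because every $\theta$ is at distance at least $B/2$ from some $u\in\Theta$.

(d) $F-\alpha q$ is convex by (A2). For one task,
$$R_\lambda(p)-\lambda q(p)=\max_u\Big\{\lambda\varepsilon^2\big(|u|^2-2\langle\theta,u\rangle\big)+\mathbb E\max_y\big(2\lambda\langle y,Z\rangle-\lambda|y|^2-\rho\ell(y;u)\big)\Big\},$$
which is convex. Average over tasks. ∎

## Appendix B: Proof of Theorem 2.2

We first prove (2). Let $u$ be a performative optimum, and let $(Z,Y)$ be an optimal coupling of $\mathcal D(\theta)$ and $\mathcal D(u)$. By (1) and sensitivity,

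$$R_\lambda(\theta,Z)\ge\lambda\varepsilon^2\|\theta-u\|^2-\lambda\|Z-Y\|^2-\rho F(u,Y)\ge-\rho\,\mathrm{OPT}.$$

The next lemma shows that a well-certified model can follow the data while moving slowly.

**Lemma B.1.** Let $c\ge h(\lambda)$ and $G_\lambda(\phi,P)\le c$. For every $P'$, there is $\phi'\in\Theta^n$ with $G_\lambda(\phi',P')\le c$ and $\varepsilon\|\phi'-\phi\|\le W_2(P,P')$.

*Proof.* Let $(Z,Z')$ be an optimal coupling and put $\nu=\lambda+\alpha$. For $t\in(0,1]$, extrapolate the data to $Z_t=Z+(Z'-Z)/t$. The definition of $h$, applied to each task, gives $x_t\in\Theta^n$ with $G_\lambda(x_t,Z_t)\le c$. Put $x=(1-t)\phi+tx_t$, so that

$$(x,Z')=(1-t)(\phi,Z)+t(x_t,Z_t).$$

By Lemma A.1(d),

$$G_\lambda(x,Z')\le c-\nu t(1-t)\,q(x_t-\phi,Z_t-Z)=c-\nu\frac{1-t}t\,q(x-\phi,Z'-Z).$$

As $t$ varies, $b=\nu(1-t)/t$ takes every value in $[0,\infty)$. Therefore

$$\sup_{b\ge0}\min_{x\in\Theta^n}\Big\{G_\lambda(x,Z')+b\big(\varepsilon^2\|x-\phi\|^2-\|Z'-Z\|^2\big)\Big\}\le c .$$

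The expression is convex in $x$ and affine in $b$. By Sion's theorem and compactness, a single $x$ keeps it at most $c$ for all $b\ge0$. This $x$ has both required properties. ∎

Write $P_t=\mathcal D(\theta_t)$. From (3),

$$\theta_{t+1}-\theta_t=\frac t{t+2}(\phi_t-\phi_{t-1})+\frac{2(\phi_{t-1}-\theta_1)}{(t+1)(t+2)},$$

so $\|\theta_{t+1}-\theta_t\|\le2B/(t+2)$. Also $\|\theta_{t+1}-\phi_t\|\le2B/(t+2)$. It follows that

$$W_2(P_{t-1},P_t)\le\frac{2\varepsilon B}{t+1}\quad(t\ge2),\qquad\|\theta_T-\phi_T\|\le\frac{4B}{T+2}. \tag{5}$$

Let $e_t=\sup_\phi|G_\lambda(\phi,\widehat P_t)-G_\lambda(\phi,P_t)|$ and $c_t=h(\lambda)+2\sum_{s\le t}e_s$. We claim that $G_\lambda(\phi_t,P_t)\le c_t$.

For $t=1$, the constraint in (3) is vacuous, so the claim follows from the definition of $h$. For $t\ge2$, Lemma B.1 and (5) give a point $\phi'$ that is feasible in (3) and has $G_\lambda(\phi',P_t)\le c_{t-1}$. The empirical minimizer loses at most $2e_t$ against $\phi'$. This proves the claim.

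The function $G_\lambda(\cdot,P_T)$ is Lipschitz with constant $L(1+2M)+2\lambda\varepsilon^2B$. Together with (2) and (5), this gives the stated bound with $2\sum_{t\le T}\mathbb Ee_t$ as its last term.

It remains to bound $\mathbb Ee_t$. The quantity $e_t$ is at most the average, over tasks, of the uniform deviation of $\{\ell(\cdot;u)\}_{u\in\Theta}$ plus that of $\{\ell_\lambda(\cdot;u)\}_{u\in\Theta}$. For a class with $|f_u|\le\bar f$ and $|f_u-f_{u'}|\le\bar b\,|u-u'|$ pointwise, the entropy integral bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives

$$\mathbb E\sup_u|(\widehat P-P)f_u|\le C_0\,\frac{\|\bar f\|_{L^2(P)}+B\sqrt k\,\|\bar b\|_{L^2(P)}}{\sqrt N},$$

with $C_0$ universal. By (A1) and Lemma A.1(a), both classes have $\bar f=O((1+|z|)^2)$ and $\bar b=O(1+|z|)$. Conditioning on the past and averaging over tasks gives $\mathbb Ee_t=O(\sqrt{k/N})$. ∎

## Appendix C: Proof of Theorem 3.1

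Let $H$ be the Euclidean space of $\mathbb R^m$-valued random vectors on $J$ equally likely outcomes. Taking laws turns any $\varepsilon$-Lipschitz map $\Theta^n\to H^n$ into an $\varepsilon$-sensitive shift.

**Lemma C.1 (Hiding a good model).** Let $Z^\circ:\Theta^n\to H^n$ be $\varepsilon$-Lipschitz, and write $p(\theta)=(\theta,Z^\circ(\theta))$. Let $w=(u,Y)$ be a random point of $\Theta^n\times H^n$ with

$$\Pr[F(w)\le f_0]\ge\tfrac12,\qquad \Pr[q(p(\theta)-w)<0]\le\omega\ \text{ for each }\theta.$$

For every algorithm making $T$ deployments, there is an $\varepsilon$-sensitive shift with $\mathrm{OPT}\le f_0$ on which, with probability at least $1-2T\omega$, every deployed $\theta$ has $\mathrm{PR}(\theta)=F(p(\theta))$.

*Proof.* Let $A_w=\{\theta:q(p(\theta)-w)\ge0\}$. Run the algorithm against $Z^\circ$. Its deployments are independent of $w$, so one of them leaves $A_w$ with probability at most $T\omega$. Hence we can fix $w$ with $F(w)\le f_0$ for which this conditional probability is at most $2T\omega$.

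Define a map equal to $Z^\circ$ on $A_w$ and to $Y$ at $u$. For $\theta\in A_w$, we have $\|Z^\circ(\theta)-Y\|\le\varepsilon\|\theta-u\|$, so this map is well defined and $\varepsilon$-Lipschitz. Extend it by Kirszbraun's theorem, and project onto the closed convex hull of the prescribed values. The resulting shift has $\mathrm{PR}(u)=F(w)$. With the same random seed, the runs against it and against $Z^\circ$ coincide as long as the deployments stay in $A_w$. ∎

We next extract the ingredients of a hard instance from the formula for $\Delta(\rho)$.

**Lemma C.2 (Witnesses).** Let $\Delta''<\Delta(\rho)$ and $\tau>0$. There exist $J$, $\lambda>0$, and one or two triples $(p_0,\pi,v)$, with positive weights summing to one, that have the following properties. In each triple, $p_0=(\theta_0,Z_0)\in\Theta\times H$, $\pi$ is a compactly supported distribution on $\Theta\times H$, and $v\in\mathbb R$.

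1. For each triple, with $d=\mathbb E_{w\sim\pi}w-p_0$, every $p=(\theta,Z)\in\Theta\times H$ satisfies
$$F(p)\ge v+\alpha q(p-p_0)+2\lambda[p-p_0,d]-\tau\|Z-Z_0\|^2. \tag{6}$$
2. The weighted average of $s=\mathbb E_\pi q(p_0-w)$ is positive.
3. The weighted average of $v-\rho\,\mathbb E_\pi F(w)$ exceeds $\Delta''$.

*Proof.* **Step 1: a lower limit for $\lambda$.** Since $h$ may be infinite, we track the growth rate

$$\kappa(\lambda)=\inf\Big\{\kappa\ge0:\ \sup_P\big(g_\lambda(P)-\kappa\,\mathbb E_P|z|^2\big)<\infty\Big\}.$$

By Lemma A.1(b) and (c), $\kappa$ is finite and continuous on $(0,\infty)$ and tends to zero at infinity. There is therefore $\lambda_1>0$ with

$$\kappa(\lambda_1)<\tau,\qquad h(\lambda_1)>\Delta''+\lambda_1\varepsilon^2B^2. \tag{7}$$

Indeed, if $\kappa\equiv0$, any sufficiently small $\lambda_1$ works. Otherwise, choose $\lambda_1$ with $0<\kappa(\lambda_1)<\tau$, which forces $h(\lambda_1)=\infty$.

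**Step 2: reduction to a compact problem.** Uniform distributions on finite multisets are dense in $W_2$. By Lemma A.1(a), for each $\lambda$ one such $P$ has $g_\lambda(P)>\Delta''$. By (b), the same $P$ works in a neighborhood of $\lambda$. By (c), $\delta_0$ works for all large $\lambda$, with a margin that grows linearly.

Compactness now gives a finite family $\mathcal P$ of such distributions, containing $\delta_0$, and a number $\beta>0$, such that

$$\max_{P\in\mathcal P}g_\lambda(P)-\beta\lambda>\Delta''\quad\text{for all }\lambda\ge\lambda_1,$$

and the left side tends to infinity with $\lambda$. By (7), we may also include in $\mathcal P$ a distribution with $g_{\lambda_1}(P)>\Delta''+\lambda_1\varepsilon^2B^2$.

Choose $J$ and $r>0$ so that every member of $\mathcal P$ is the law of some $Z\in H$ with $\|Z\|\le r$. Define

$$\psi(Z)=\tau(\|Z\|-r)_+^2,\qquad \tilde h(\lambda)=\sup_{Z\in H}\{g_\lambda(Z)-\psi(Z)\}.$$

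By (7) and Lemma A.1(b), the objective tends to $-\infty$ as $\|Z\|\to\infty$, uniformly for $\lambda$ in bounded subsets of $[\lambda_1,\infty)$. So the supremum is attained and $\tilde h$ is continuous. The function $\tilde h(\lambda)-\beta\lambda$ therefore has a minimizer $\lambda^*$ on $[\lambda_1,\infty)$, and

$$\tilde h(\lambda^*)-\beta\lambda^*>\Delta'',\qquad \tilde h(\lambda_1)>\Delta''+\lambda_1\varepsilon^2B^2. \tag{8}$$

**Step 3: choosing the triples.** Let $K\subset H$ be a closed ball containing the maximizers for all $\lambda\in[\lambda_1,\lambda^*+1]$. By (4), there is a closed ball $K'\subset H$ such that, for these $\lambda$ and all $p\in\Theta\times K$,

$$R_\lambda(p)=\max_{w\in\Theta\times K'}\{\lambda q(p-w)-\rho F(w)\}.$$

For other $p\in\Theta\times H$, this holds with "$\ge$". Let $\Pi$ be the weakly compact set of distributions on $\Theta\times K'$, and put

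$$\Lambda(p,\pi,\lambda)=F(p)+\mathbb E_\pi\big(\lambda q(p-w)-\rho F(w)\big).$$

Then $\min_\theta\Lambda((\theta,Z),\pi,\lambda)\le g_\lambda(Z)$ for every $Z\in H$. The function $\Lambda$ is strongly convex in $\theta$ and affine in $\pi$, so Sion's theorem gives

$$\tilde h(\lambda)=\max_{(Z,\pi)\in K\times\Pi}\Big\{\min_\theta\Lambda((\theta,Z),\pi,\lambda)-\psi(Z)\Big\}. \tag{9}$$

The inner minimizer is unique, hence continuous in $(Z,\pi,\lambda)$. By Danskin's theorem, the expression in braces has the continuous $\lambda$-derivative $\mathbb E_\pi q(p-w)$, evaluated at that minimizer.

Each maximizer $(Z_0,\pi)$ of (9) at $\lambda^*$ defines a triple: let $\theta_0$ be the inner minimizer and $v=F(p_0)-\psi(Z_0)$. It satisfies

$$v-\rho\,\mathbb E_\pi F(w)=\tilde h(\lambda^*)-\lambda^*s. \tag{10}$$

The right derivative of $\tilde h$ at $\lambda^*$ is at least $\beta$. By Danskin's theorem, some maximizer has $s\ge\beta$. There are two cases.

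- If $\lambda^*=\lambda_1$, use this triple alone. Since $s\le\varepsilon^2B^2$, properties 2 and 3 follow from (8) and (10).
- If $\lambda^*>\lambda_1$, the left derivative is at most $\beta$, so some maximizer has $s\le\beta$. Weight the two triples so that the average of $s$ is $\beta$, dropping a triple of weight zero. Properties 2 and 3 again follow from (8) and (10).

**Step 4: the first-order inequality.** Fix one triple and set $\lambda=\lambda^*$ and $\nu=\lambda+\alpha$. Write $\Lambda(p)$ for $\Lambda(p,\pi,\lambda)$. By (A2), $\Lambda-\nu q$ is convex, and so is $\Lambda+\nu\|Z\|^2$. Hence

$$Z\mapsto\min_\theta\Lambda(\theta,Z)+\nu\|Z\|^2$$

is a finite convex function on $H$. It lies below the differentiable function $\tilde h(\lambda)+\psi(Z)+\nu\|Z\|^2$ and touches it at $Z_0$. Its subgradient at $Z_0$ is therefore $\xi+2\nu Z_0$, where $\xi=\nabla\psi(Z_0)$. This gives

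$$\Lambda(p)-\Lambda(p_0)\ge\langle\xi,Z-Z_0\rangle-\nu\|Z-Z_0\|^2\quad\text{for all }p.$$

Consider the convex function

$$f(p)=\Lambda(p)-\Lambda(p_0)-\langle\xi,Z-Z_0\rangle-\nu q(p-p_0).$$

We have $f(p_0)=0$ and $f(p)\ge-\nu\varepsilon^2|\theta-\theta_0|^2$. For $t\in(0,1]$, convexity gives

$$f(p)\ge t^{-1}f(p_0+t(p-p_0))\ge-t\nu\varepsilon^2B^2.$$

Letting $t\to0$ shows that $f\ge0$. Now expand $\Lambda$ using the identity

$$\mathbb E_\pi q(p-w)=q(p-p_0)-2[p-p_0,d]+s. \tag{11}$$

The inequality $f\ge0$ becomes

$$F(p)\ge F(p_0)+\alpha q(p-p_0)+2\lambda[p-p_0,d]+\langle\xi,Z-Z_0\rangle.$$

Finally, $\|\xi\|^2=4\tau\psi(Z_0)$, so $\langle\xi,Z-Z_0\rangle\ge-\psi(Z_0)-\tau\|Z-Z_0\|^2$. This proves (6). ∎

*Proof of Theorem 3.1.* Choose $\eta>0$ with $\Delta''=\Delta'+2\eta<\Delta(\rho)$. Apply Lemma C.2 with $\tau=\eta/(\varepsilon B)^2$, and assign the triples to the $n$ tasks in proportion to their weights, up to rounding.

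From now on, $p_0$ and $d=(d_\theta,d_Z)$ denote the concatenations over tasks, and $v$ and $s$ denote the averages. Draw $w=(u,Y)$ with independent blocks, each from the distribution $\pi$ of its task. Averaging over tasks shows that (6) and (11) hold on $\Theta^n\times H^n$. For some constant $s_0>0$ and all large $n$,

$$s\ge s_0,\qquad v>\rho\,\mathbb EF(w)+\Delta'+2\eta. \tag{12}$$

**The sign of $q(d)$.** Since $s>0$, we have $\mathbb E\|Y-Z_0\|^2\le\varepsilon^2B^2$. Apply (6) at $p=w$ and take expectations:

$$\mathbb EF(w)\ge v+\alpha s+2\lambda q(d)-\eta .$$

Since $F\ge0$ and $\rho\ge1$, (12) gives $v-\eta>\mathbb EF(w)$. Hence $q(d)<0$, that is, $\varepsilon\|d_\theta\|<\|d_Z\|$.

**The affine shift.** Define

$$Z^\circ(\theta)=Z_0+\frac{\varepsilon^2\langle\theta-\theta_0,d_\theta\rangle}{\|d_Z\|^2}\,d_Z .$$

Its Lipschitz constant is at most $\varepsilon^2\|d_\theta\|/\|d_Z\|<\varepsilon$. Each point $p(\theta)$ of its graph satisfies

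$$[p(\theta)-p_0,d]=0,\qquad q(p(\theta)-p_0)\ge0,\qquad\|Z^\circ(\theta)-Z_0\|\le\varepsilon B.$$

By (6) and (11), for every $\theta\in\Theta^n$,

$$F(p(\theta))\ge v-\eta,\qquad \mathbb E\,q(p(\theta)-w)\ge s_0. \tag{13}$$

**Concentration.** Tasks with the same triple have identical blocks of $Z^\circ(\theta)-Z_0$, and each triple occupies a fraction of the tasks that is bounded away from zero. So all blocks of $Z^\circ(\theta)$ are bounded uniformly in $n$ and $\theta$. The blocks of $w$ are bounded as well.

Thus $q(p(\theta)-w)$ and $F(w)$ are averages of $n$ independent, uniformly bounded variables. By Hoeffding's inequality, there is $c>0$ such that, for every $\theta$,

$$\Pr[q(p(\theta)-w)<0]\le e^{-3cn},\qquad\Pr[F(w)>\mathbb EF(w)+\eta/\rho]\le e^{-3cn}.$$

Apply Lemma C.1 with $f_0=\mathbb EF(w)+\eta/\rho$ and $T\le e^{cn}$. For large $n$, with probability at least $1-2e^{-2cn}\ge1-e^{-cn}$, every deployed model satisfies

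$$\mathrm{PR}(\theta)\ge v-\eta>\rho f_0+\Delta'\ge\rho\,\mathrm{OPT}+\Delta',$$

by (13) and (12). The values of the shift lie in the closed convex hull of points with bounded blocks, and $J$ is fixed. So the data are bounded independently of $n$. ∎

## Appendix D: Proof of Theorem 4.1

**Upper bound.** Suppose $\alpha^*>0$, and take $\rho=1+a/\alpha^*$ and $\lambda=\rho\alpha^*$. Then $1/\rho+a/\lambda=1$. Since $\sqrt\ell$ is a seminorm, Cauchy–Schwarz gives

$$\ell(z;u)\le\big(\sqrt{\ell(y;u)}+\sqrt a\,|z-y|\big)^2\le\rho\,\ell(y;u)+\lambda|z-y|^2 .$$

Hence $\ell_\lambda\ge\ell$.

The function $\rho\ell(y;u)+\lambda|y-z|^2-\lambda\varepsilon^2|u|^2$ is jointly convex in $(u,y)$. Minimizing over $y$ shows that the expression maximized in (1) is concave in $u$. By Sion's theorem, we may exchange $\min_\theta$ and $\max_u$ and then choose $\theta=u$. This gives

$$g_\lambda(P)\le\max_u\mathbb E_P\big(\ell(z;u)-\ell_\lambda(z;u)\big)\le0 .$$

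**Lower bound.** Let $1<\rho<1+a/\alpha^*$ and put $\lambda_0=a\rho/(\rho-1)$, so that $\lambda_0>\rho\alpha^*$.

Suppose first that $\lambda<\lambda_0$. Let $P$ be uniform on $\pm te$, where $e$ is a unit vector with $\ell(e;0)=a$. Then $F(\theta,P)\ge at^2$. Choosing $u=0$ and $y$ parallel to $e$ in (1) gives

$$g_\lambda(P)\ge t^2\Big(a-\frac{\rho a\lambda}{\rho a+\lambda}\Big).$$

The coefficient is positive, so $h(\lambda)=\infty$.

Suppose next that $\lambda\ge\lambda_0$. The form $\rho\ell-\lambda_0q$ is not positive semidefinite. So there is $(u,y)$ with $b=\lambda_0q(u,y)-\rho\ell(y;u)>0$, and in particular $q(u,y)>0$. After scaling, $\pm u\in\Theta$. Averaging the two choices $\pm(u,y)$ in (1) gives

$$G_\lambda(\theta,\delta_0)\ge\lambda q(u,y)-\rho\ell(y;u)\ge b\quad\text{for every }\theta.$$

Since $b$ does not depend on $\lambda$, we get $\Delta(\rho)\ge b>0$. The case $\rho=1$ follows by monotonicity.

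**The Mahalanobis loss.** Let $a_{\min}$ and $a_{\max}$ be the extreme eigenvalues of $A$. Then $a=a_{\max}/2$. Diagonalizing $A$ and checking each $2\times2$ determinant gives $\alpha^*=a_{\min}(1-\varepsilon^2)_+/(2\varepsilon^2)$. This yields the stated formula.

**Stable points.** Suppose that $\ell_\lambda\ge\ell$ and that $\ell$ is $2\lambda\varepsilon^2$-strongly convex in $\theta$. If $\theta$ minimizes $F(\cdot,P)$, then

$$G_\lambda(\theta,P)\le\max_u\big\{F(\theta,P)+\lambda\varepsilon^2\|\theta-u\|^2-F(u,P)\big\}\le0. \tag{14}$$

For $A=I$, the parameters of the upper bound have $2\lambda\varepsilon^2=1$, so (14) applies. Inequality (2) finishes the proof. ∎

## Appendix E: Proof of Theorem 4.2

Assumption (A1) holds with $L$ independent of $k$. For (A2), take $\alpha=\gamma/(4\varepsilon^2)$. Then

$$\ell-\alpha q=\max_{b\in[0,1]}\Big\{b-b\langle\theta,z\rangle+\frac\gamma4|\theta|^2+\frac\gamma{4\varepsilon^2}|z|^2\Big\},$$

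and each quadratic is convex because $\varepsilon\le\gamma/2$.

**Part 1.** The hinge function is nonnegative and $1$-Lipschitz. With $\lambda=\gamma/(2\varepsilon^2)$,

$$\ell_\lambda(z;u)\ge(1-\langle u,z\rangle)_+-\frac{|u|^2}{4\lambda}+\frac{\rho\gamma}2|u|^2=\ell(z;u).$$

Since $2\lambda\varepsilon^2=\gamma$, inequality (14) gives $h(\lambda)=0$. The claims follow from (2), (14) and Theorem 2.2.

**Part 2.** Choose $0<\zeta<\varepsilon/\gamma$ with $1+\zeta^2>\rho'$. We apply Lemma C.1 with $n=J=1$ and the constant map

$$Z^\circ\equiv z_0=\sqrt{\gamma(1-\zeta^2)}\,e_1 .$$

Every model satisfies $\ell(z_0;\theta)\ge1-|z_0|^2/(2\gamma)=(1+\zeta^2)/2$.

Let $\xi$ have first coordinate zero, and let its other coordinates be independent and uniform on $\pm(k-1)^{-1/2}$. Define $w=(u,y)$ by

$$u=\frac{z_0}\gamma+\frac{\zeta\xi}{\sqrt\gamma},\qquad y=z_0+\gamma\zeta^2u .$$

Then $|u|^2=1/\gamma$ and $\langle u,y\rangle=1$, so $u\in\Theta$ and $F(w)=1/2$. Also $|y-z_0|^2=\gamma\zeta^4$.

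Fix $\theta$, and let $e\perp e_1$ be a unit vector whose span contains the component of $\theta$ orthogonal to $e_1$. Then

$$|\theta-u|^2\ge\frac{\zeta^2}\gamma\big(1-\langle e,\xi\rangle^2\big).$$

So $q((\theta,z_0)-w)<0$ requires $\langle e,\xi\rangle^2>b$, where $b=1-\gamma^2\zeta^2/\varepsilon^2>0$. By Hoeffding's inequality, this has probability at most $2e^{-(k-1)b/2}$.

Lemma C.1 now gives a shift with $\mathrm{OPT}\le1/2$ on which all $T$ deployed models have risk at least $(1+\zeta^2)/2$, except with probability at most $4Te^{-(k-1)b/2}$. Any positive $c<\min\{b/4,\ (1+\zeta^2-\rho')/2\}$ gives the statement for large $k$. ∎
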